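# On the Limits of Exit Mechanisms Under Adverse Selection in a Gaussian Random Walk Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far threshold rules can be improved in a special case of Zhang and Zhu's principal-agent model with exit option. The agent privately observes a Gaussian random walk for at most $T$ undiscounted periods, and the only outcome besides money is the time of exit. His utility is a bounded martingale that is nearly linear in the state. He therefore wants to stay in high states, which are the states that harm the relationship. The *adverse share* of a mechanism is the expected time spent in these states divided by the expected duration. Every threshold rule has adverse share at least $1/2$. We prove that, when the principal may use lotteries, the least adverse share under dynamic incentive compatibility is $(2\pi+o(1))/\ln T$. The lower bound allows arbitrary bounded, history-dependent payments, while the matching mechanism makes no payments on the equilibrium path. Deterministic mechanisms also drive the share to zero, although we do not determine their rate. With ex-ante participation, these results identify the severity of adverse selection at which profitable contracting ends.

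**Keywords:** dynamic mechanism design · optimal stopping · adverse selection · lower bound

## 1 Introduction

Mechanism design asks which outcomes can be induced when the relevant information is private. The question is hardest when the agent wants more of a good in exactly the states in which it is efficient to give him less. In a static problem with single crossing, the designer can then do no better than ignore his information (Guesnerie and Laffont [1984]).

Long-term contracts create the same conflict over their duration. An insured customer values coverage most when his expected claims are high, which is when the insurer wants him to leave. Zhang and Zhu [2019] have proposed a dynamic model that can express this conflict. The agent reports a Markovian state and may exit in any period, the principal's utility may depend on the state, and participation is decided ex ante. Under a single crossing assumption on the mechanism, they describe exit by a time-dependent threshold supported by a posted price. They then state the principal's problem as a choice of an allocation rule and a threshold function. We ask how much this reduction loses, and how much any incentive-compatible mechanism can recover.

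We work with the simplest autoregressive dynamics, a Gaussian random walk started at zero. There is no discounting and no allocation other than exit. The agent's utility is essentially his state. Total surplus per period is $1$ in low states and $1-c$ in high, or adverse, states. A mechanism is thus profitable exactly when the adverse share of its expected duration is below $1/c$. Table 1 summarizes what can be achieved in this environment.

**Table 1** Least adverse share with horizon $T$

| Class of exit rules | Least adverse share | Location |
|---|---|---|
| Threshold rules | $1/2$ | Lemma 3 |
| Incentive-compatible, deterministic | tends to $0$ | Proposition 3 |
| Incentive-compatible, lotteries allowed | $(2\pi+o(1))/\ln T$ | Propositions 1 and 2 |
| State observed by the principal | $O(T^{-1/2})$ | Section 4.1 |

The static conclusion therefore fails. An agent who prefers to stay when his state is high can be induced to spend almost all of his expected tenure in low states. Private information nevertheless remains very costly. An adverse share of $\varepsilon$ requires a horizon of $\exp((2\pi+o(1))/\varepsilon)$, whereas a horizon of order $\varepsilon^{-2}$ suffices with an observable state.

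The mechanism that attains the bound gives the agent a counter of remaining periods. When his report is too high relative to the counter, a fair lottery either ends the contract or lengthens it. Reports do not affect the expected remaining duration, so lying gains nothing. The principal gains because expected tenure moves to dates far enough ahead for the state to have returned below zero.

### 1.1 Related Work

The closest works are Zhang and Zhu [2019] and Kruse and Strack [2015, 2019]. Kruse and Strack have shown that, under single crossing and regularity conditions, payments that depend only on the stopping time implement exactly the cutoff rules. Our lower bound covers all report-dependent payments and lotteries. Pavan et al. [2014] have characterized incentive compatibility in Markovian environments, and Battaglini and Lamba [2019] have studied optimal contracts beyond the first-order approach. History-dependent stopping also arises in the approval mechanisms of McClellan [2022]. We know of no earlier determination of the rate, or even the limit, of the adverse share.

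Several of our tools are borrowed. Fixing an expected total to remove the motive to lie is the idea behind quota mechanisms (Jackson and Sonnenschein [2007], Frankel [2016]). Here the quota is duration, and it cannot be moved to later dates without risking an irreversible exit. Our necessary condition applies the two-cycle inequality of Rochet [1987] to independent shocks, in the manner of Eső and Szentes [2007]. The sharp constant is proved by constructing a special function, as in the martingale inequalities of Burkholder [1984]. The bound for threshold rules is a direct application of Harris's [1960] inequality.

### 1.2 Organization

Sections 2 and 3 describe the environment and the principal's problem. Section 4 gives a necessary and a sufficient condition for implementability and treats threshold rules. Section 5 states the main results, and Section 6 translates them into profits. Section 7 concludes. The longer proofs are in the appendix.

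## 2 Dynamic Environment

A principal (she) contracts with an agent (he) over periods $t=1,\dots,T$. Both are risk neutral and do not discount. We write $\Phi$ for the standard normal c.d.f. and $y^+=\max(y,0)$.

### 2.1 Markovian Dynamics

The agent's private state is
$$\theta_t=\theta_{t-1}+z_t,\qquad \theta_0=0,$$
where the $z_t$ are independent standard normal variables. Let $\mathcal F_t=\sigma(z_1,\dots,z_t)$. When convenient, we extend $\theta$ to a standard Brownian motion $(\theta_s)_{s\ge0}$.

**Definition 1 (Mechanism).** In each period the agent observes $\theta_t$, receives that period's utility, and sends a report $\hat\theta_t$. The mechanism recommends stopping or continuing and specifies a payment for each choice. The agent then chooses, and he must stop at $T$. Recommendations and payments are measurable functions of the reports, the past choices, and the principal's lotteries. Payments are bounded. Lotteries are independent of the states and need not be disclosed. A mechanism without lotteries is *deterministic*.

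Deterministic mechanisms are those of Zhang and Zhu with a one-point allocation set. The payments for continuing and stopping are their $\phi_t$ and $\xi_t+\rho(t)$.

## 3 Dynamic Principal-Agent Problem

In every period up to and including the exit time $\tau$, the agent receives $u_t(\theta_t)$ and the principal receives $1-c\,g(\theta_t)-u_t(\theta_t)$, where $c>0$.

**Definition 2 (Dynamic Incentive Compatibility).** A mechanism is *dynamic incentive-compatible* (DIC) if, at every history, reporting truthfully and obeying the recommendations is optimal among all reporting and stopping strategies.

For a truthful and obedient agent, let
$$N=\mathbb E[\tau],\qquad A=\mathbb E\Big[\sum_{t=1}^{\tau}g(\theta_t)\Big].$$
We call $A/N$ the *adverse share*. Participation requires a non-negative ex-ante payoff for the agent. A constant payment makes this constraint bind, so the principal's optimal profit from offering a contract is
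$$\Pi(T,c)=\sup_{\text{DIC}}\,(N-cA). \tag{1}$$
We evaluate payoffs at the realized exit time. Zhang and Zhu substitute the mean exit time in their statement of the principal's problem.

### 3.1 Main Assumptions

**Assumption 1.** Each $u_t$ is bounded and non-decreasing, $\mathbb E[u_{t+1}(\theta+z_{t+1})]=u_t(\theta)$ for all $\theta$ and $t<T$, and
$$\Delta\equiv\sum_{t=1}^T\mathbb E\,|u_t(\theta_t)-\theta_t|\le T^{-5}.$$

This is a bounded version of $u_t(\theta)=\theta$. Boundedness lets a finite fee enforce a recommendation. For large enough $K$, the assumption holds for
$$u_t(\theta)=K\sqrt{2\pi}\,\Big(\Phi\big(\theta/\sqrt{K^2-t}\big)-\tfrac12\Big).$$
In this example one may relabel the state as $u_t(\theta_t)$. The state then lies in a bounded interval, with positive transition densities on its interior and first-order stochastic dominance, as in Zhang and Zhu's model.

**Assumption 2.** The function $g$ is non-decreasing, $g(\theta)+g(-\theta)=1$, and $g(\theta)=0$ for $\theta\le-1$.

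Both the step function at zero and its Lipschitz versions qualify. Note that $\mathbb E[g(\theta_t)]=1/2$ for every $t$.

## 4 Implementability

For an obedient agent, let $q_t$ be the probability of continuing beyond period $t$, given his first $t$ reports. Thus $1=q_0\ge q_1\ge\dots\ge q_T=0$. Under truthful reporting, define
$$R_t=\mathbb E[(\tau-t)^+\mid\mathcal F_t].$$
Then
$$R_t=q_t+\mathbb E[R_{t+1}\mid\mathcal F_t],\qquad q_t\le R_t\le Tq_t,\qquad A=\sum_{t=0}^{T-1}\mathbb E[q_t\,g(\theta_{t+1})]. \tag{2}$$

The first lemma says that, up to a negligible error, a higher shock cannot shorten the expected remaining tenure.

**Lemma 1.** *Suppose that Assumption 1 holds and that no reporting strategy raises the obedient agent's ex-ante payoff by more than $T^{-5}$. Let $0\le t<T$, and let $\Lambda=\Lambda(z_1,\dots,z_{t+1})\in[0,1]$ be non-decreasing in $z_{t+1}$. Then*
$$\mathbb E\big[\Lambda\,(R_{t+1}-\mathbb E[R_{t+1}\mid\mathcal F_t])\big]\ge-4T^{-2}.$$

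*Proof.* See Appendix A. ∎

The next class of mechanisms makes the expected tenure independent of the shocks.

**Definition 3 (Countdown Mechanism).** An integer counter starts at $D_0\in\{1,\dots,T\}$. In period $t$, let $d=D_{t-1}-1$. If $d=0$, then $D_t=0$. Otherwise the history and the current report determine an integer $d'\in[d,T-t]$, and
$$D_t=d'\ \text{ with probability } d/d',\qquad D_t=0\ \text{ otherwise}.$$
Stopping is recommended once the counter is zero. The only payment is a fee greater than $2T\sup_{t,\theta}|u_t(\theta)|$ for disobeying a recommendation.

**Lemma 2.** *Under Assumption 1, every countdown mechanism is DIC. The expected remaining duration after period $t$ is $D_t$. In particular, $N=D_0$.*

*Proof.* The fee exceeds any difference in total utility, so obedience is optimal. Whatever is reported in period $t+1$, the conditional mean of $1+D_{t+1}$ is $D_t$. Backward induction gives the claim about duration. Together with the martingale property of $u_t(\theta_t)$, it also shows that expected utility after period $t$ is $D_tu_t(\theta_t)$ under every reporting strategy. ∎

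### 4.1 Threshold Rule

A threshold rule stops at the first $t$ with $\theta_t\le\eta(t)$, where $\eta(t)\in[-\infty,\infty]$ and $\eta(T)=\infty$.

**Lemma 3.** *Under Assumption 2, every threshold rule has $A/N\ge1/2$. A fixed deadline attains equality.*

*Proof.* Both $q_t$ and $g(\theta_{t+1})$ are non-decreasing in every shock. Harris's inequality states that bounded, coordinatewise non-decreasing functions of independent variables have non-negative covariance. Hence $\mathbb E[q_tg(\theta_{t+1})]\ge\mathbb E[q_t]/2$, with equality when $q_t$ is constant. Sum over $t$. ∎

For comparison, suppose the principal observes the state. We use Sparre Andersen's formula (Feller [1971], Chapter XII):
$$\Pr(\theta_1\le0,\dots,\theta_j\le0)=\binom{2j}{j}4^{-j}\ge\frac1{2\sqrt j}\qquad(j\ge1). \tag{3}$$
Stopping at the first $t$ with $\theta_t>-1$ gives $A\le1$ and, by (3), $N\ge\Phi(-1)\sqrt{T-1}$. The adverse share is then $O(T^{-1/2})$.

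## 5 Characterization of the Adverse Share

The constants in the three propositions depend only on $\varepsilon$.

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, for every $T$ and under Assumptions 1 and 2, every DIC mechanism satisfies*
$$\frac AN\ \ge\ \frac{2\pi-\varepsilon}{\ln(T/N)+C}.$$

*Proof.* See Appendix C. ∎

The proof uses incentive compatibility only through Lemma 1. It therefore also applies if the principal can impose the exit decision.

**Proposition 2.** *For every $\varepsilon>0$ there is $C$ such that the following holds under Assumptions 1 and 2. For every positive integer $N$ with $(\ln T)^7\le N\le T/C$, some countdown mechanism has mean exit time $N$ and*
$$\frac AN\ \le\ \frac{2\pi+\varepsilon}{\ln(T/N)}.$$

*Proof.* See Appendix D. ∎

Propositions 1 and 2 give the trade-off between the mean exit time and the adverse share. They also show that payments on the equilibrium path are of no use to leading order.

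An informal calculation explains the constant. Let $v(d)$ be the best share from state $0$ with $d$ expected periods left. Near state $0$, expected adverse time has slope about $v\sqrt{8d/\pi}$, because starting below zero uses up tenure harmlessly. At a small state $y>0$, the share is then about
$$v+v\sqrt{8/\pi}\,\frac y{\sqrt d}-\frac{y^2}d .$$
A fair lottery raises $d$. At the optimum it never lowers this expression, and it breaks even at one value of $y$. This gives $d\,v'=v^2/(2\pi)$, which is solved by $2\pi/\ln(T/d)$.

A countdown mechanism leaves the agent indifferent among reports. If each $u_t$ is strictly increasing, this can be removed. With probability $T^{-2}$, the principal secretly runs a test instead. She draws a uniform date $s<T$ and a uniform price $p$ in the range of $u_s$. She keeps the agent through period $s$ and sells him one more period at price $p$ if $u_s(\hat\theta_s)>p$. A sufficiently large common fee enforces obedience. Truth is optimal in both branches, and misreporting before $T$ with positive probability is strictly worse in the test. Both $A$ and $N$ change by at most $1/T$.

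Lotteries lie outside Zhang and Zhu's formulation. The next result shows that they are not needed to escape the bound of Lemma 3.

**Proposition 3.** *For every $\varepsilon>0$ there is $T_0$ such that, for every $T\ge T_0$ and under Assumptions 1 and 2, some deterministic DIC mechanism has $A/N\le\varepsilon$.*

*Proof.* See Appendix E. ∎

In the construction, a high report moves the agent to a steeply rising exit threshold, with a long contract as the reward for surviving it. This does not contradict Zhang and Zhu's threshold lemma. Their single crossing assumption restricts the mechanism, since it treats the gain from one more period as a function of the current state alone.

## 6 Principal's Optimal Mechanism Design

For a class of mechanisms, call the supremum of the values of $c$ at which it earns a positive profit its *breakdown point*.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and let $T\to\infty$.*

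*(i) The infimum of $A/N$ over DIC mechanisms is $(2\pi+o(1))/\ln T$, and their breakdown point is $(1+o(1))\ln T/(2\pi)$.*

*(ii) The breakdown point of threshold rules is $2$, while that of deterministic DIC mechanisms tends to infinity.*

*Proof.* By (1), the breakdown point is the reciprocal of the infimum of $A/N$. For (i), use Proposition 1 with $N\ge1$ and Proposition 2 with $N=\lceil(\ln T)^7\rceil$. For (ii), use Lemma 3 and Proposition 3. ∎

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$ there is $c_0$ such that, for each $c\ge c_0$ and all sufficiently large $T$,*
$$Te^{-(2\pi+\varepsilon)c}\ \le\ \Pi(T,c)\ \le\ Te^{-(2\pi-\varepsilon)c}.$$

*Proof.* A positive profit requires $A/N<1/c$. Proposition 1 with $\varepsilon/2$ then gives $\ln(T/N)>(2\pi-\varepsilon/2)c-C$. Since profit is at most $N$, the upper bound follows.

For the lower bound, apply Proposition 2 with $\varepsilon/4$ and $N=\lfloor Te^{-(2\pi+\varepsilon/2)c}\rfloor$. The profit is at least $N\varepsilon/(8\pi+2\varepsilon)$, which suffices for large $c$. ∎

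Thus, for any fixed large $c$, every threshold rule loses money, while the optimal profit grows linearly in the horizon.

## 7 Conclusion

For an undiscounted Gaussian random walk with opposed preferences, threshold exit rules do no better than a fixed deadline. Incentive-compatible mechanisms with lotteries reduce the adverse share to $(2\pi+o(1))/\ln T$ and no further. Deterministic mechanisms obey the same lower bound and also reach a vanishing share. Whether they attain the same rate remains open, as do the corresponding questions with discounting or mean reversion.

## Appendix

### A Proof of Lemma 1

Write $z=z_{t+1}$, and write $R(z)$ and $\Lambda(z)$ with the earlier shocks suppressed. The agent privately draws an independent standard normal $z'$. Let
$$E=\{(z-z')(R(z')-R(z))>0\}.$$
He sets $\hat z=z'$ on $E$ and $\hat z=z$ otherwise. He reports truthfully through period $t$, reports $\hat\theta_s=\theta_s-z+\hat z$ for $s>t$, and obeys all recommendations.

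The event $E$ is symmetric in $(z,z')$, so the reported path has the same law as the true path. Expected payments are therefore unchanged. If $\hat\tau$ is the resulting exit time, then
$$\sum_{s\le\hat\tau}\theta_s=\sum_{s\le\hat\tau}\hat\theta_s+(z-\hat z)(\hat\tau-t)^+.$$
With linear utility, the gain from this deviation would be
$$\mathbb E\big[(z-\hat z)(q_t+R(\hat z))\big]=\tfrac12\,\mathbb E\big[\mathbf 1_E\,|z-z'|\,|R(z)-R(z')|\big],$$
where we used symmetry again. The actual gain differs from this by at most $2\Delta$. The deviation is a mixture of pure strategies, so its actual gain is at most $T^{-5}$. The expectation on the right is thus at most $6T^{-5}$.

Splitting according to whether $|z-z'|\le T^{-3}$ gives
$$\mathbb E\big[\mathbf 1_E|R(z)-R(z')|\big]\le T\cdot T^{-3}+T^3\cdot6T^{-5}=7T^{-2}.$$
The quantity in the lemma equals $\frac12\mathbb E[(\Lambda(z)-\Lambda(z'))(R(z)-R(z'))]$. The integrand is non-negative off $E$ and at least $-|R(z)-R(z')|$ on $E$. ∎

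### B Two Facts on Brownian Motion

Let $B$ be a standard Brownian motion. Subscripts $y$ and $d$ denote partial derivatives.

**Fact 1.** Let $\omega$ be convex and $C^1$ on $[0,\bar d]$, with $\omega(0)=\omega'(0)=0$. For $y\le0$, let $H_y$ be the time at which $y+B$ hits zero. By the reflection principle,
$$P^\omega(y,d)\equiv\mathbb E\,\omega((d-H_y)^+)=\int_0^d\omega'(d-s)\,2\Phi(y/\sqrt s)\,ds.$$
Thus $P^\omega(0,d)=\omega(d)$, and $\frac12P^\omega_{yy}=P^\omega_d$ for $y<0$. The derivative $P^\omega_d=\mathbb E\,\omega'((d-H_y)^+)$ is non-decreasing in both arguments. Moreover,
$$0\le P^\omega_y(y,d)\le P^\omega_y(0-,d)=\sqrt{2/\pi}\int_0^d\omega'(d-s)\,s^{-1/2}\,ds. \tag{4}$$

**Fact 2.** Let $F$ be continuous on $\mathbb R\times[0,\bar d]$, with at most quadratic growth in $y$. Suppose that $\frac12F_{yy}-F_d\ge-\mathbf 1\{y>0\}$ in the sense of distributions. Then, for $1\le d\le\bar d$,
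$$\mathbb E\,F(y+B_1,d-1)+\int_0^1\Pr(y+B_s>0)\,ds\ \ge\ F(y,d). \tag{5}$$
The same holds with both inequalities reversed. To see this, mollify $F$ and apply Itô's formula along $(y+B_s,d-s)$ for $s\in[\delta,1-\delta]$. Then remove the mollification and let $\delta\downarrow0$.

### C Proof of Proposition 1

**Step 1: the special function.** Fix $\gamma\in(1/2,1)$. For $0<d\le T$, define
$$x(d)=x_0+\ln\frac Td,\quad v(d)=\frac{2\pi\gamma}{x(d)},\quad \omega(d)=\int_0^dv,\quad J(d)=\sqrt{\frac{8d}\pi}\,v(d).$$
Choose $x_0\ge3$, depending only on $\gamma$, such that
$$v(T)+\frac{2v(T)^2}{\pi\gamma}\le1-\gamma. \tag{6}$$
Differentiation gives
$$v'=\frac{v^2}{2\pi\gamma d},\qquad J'=\frac Jd\Big(\frac12+\frac1x\Big),\qquad J''=-\frac J{d^2}\Big(\frac14-\frac2{x^2}\Big)<0.$$
Hence $b(d)\equiv(J-dJ')/(2\gamma)$ is strictly increasing, $b(0+)=0$, and $b\le J/(4\gamma)$. It follows that
$$-J''\,b\le\frac{J^2}{16\gamma d^2}=v'. \tag{7}$$
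This is the step that fixes the constant $2\pi$.

For $w\ge0$, let
$$Z(w,d)=d\max_{d\le k\le T}\frac{(J(k)-2\gamma w)^+}{k}.$$
Define $W(y,0)=0$ and, for $d>0$,
$$W(y,d)=\begin{cases}P^\omega(y,d),&y\le0,\\[2pt] \omega(d)+\int_0^yZ(w,d)\,dw,&y\ge0.\end{cases}$$
Since $J(k)/k$ decreases, $Z(w,d)\le Z(0,d)=J(d)$. Also $Z=0$ for $w\ge J(T)/(2\gamma)$. So $W$ is bounded and continuous. We claim:

- **(a)** $\lambda\equiv W_d$ is non-decreasing in $y$ and in $d$, and $0\le\lambda\le1-\gamma$.
- **(b)** $\frac12W_{yy}-W_d\ge-\mathbf 1\{y>0\}$ in the sense of distributions.

For $y\le0$, claim (a) follows from Fact 1 and (6).

For $y>0$, note that $k\mapsto(J(k)-2\gamma w)/k$ has derivative $2\gamma(w-b(k))/k^2$. If $0<w<b(T)$, put $k_w=b^{-1}(w)$. Then
$$Z(w,d)=dJ'(k_w)\ \text{ for } d\le k_w,\qquad Z(w,d)=J(d)-2\gamma w\ \text{ for } d\ge k_w.$$
If $w\ge b(T)$, then $Z(w,d)=d\,(J(T)-2\gamma w)^+/T$. In both cases $Z(w,\cdot)$ is $C^1$, concave and non-decreasing, and it vanishes at $0$. Its second derivative is $J''(d)\mathbf 1\{w<b(d)\}$ almost everywhere.

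Therefore $\lambda=v(d)+\int_0^yZ_d(w,d)\,dw$ is non-negative and non-decreasing in $y$. By (7),
$$\lambda_d=v'(d)+J''(d)\min(y,b(d))\ge0.$$
Concavity gives $Z_d(w,T)\le Z(w,T)/T$. Hence, by (6),
$$\lambda(y,d)\le\lambda(y,T)\le v(T)+\frac{J(T)^2}{4\gamma T}\le1-\gamma.$$
This proves (a).

For (b), equality holds on $y<0$ by Fact 1. On $y>0$, the function $Z(\cdot,d)$ is $2\gamma$-Lipschitz, so $\frac12W_{yy}-W_d\ge-\gamma-(1-\gamma)=-1$. At $y=0$, (4) and the monotonicity of $v$ give $W_y(0-,d)\le J(d)=W_y(0+,d)$. The kink thus contributes a non-negative measure, which proves (b).

**Step 2: one period.** Choose $h\ge1$ with $\Phi(h-1)\ge\gamma$. For every $\theta$,
$$\gamma\int_0^1\Pr(\theta-h+B_s>0)\,ds\le\Phi(\theta-1)\le\mathbb E\,g(\theta+B_1). \tag{8}$$
The first inequality is immediate if $\theta\ge h$. If $\theta<h$, the integrand is at most $\Phi(\theta-h)$.

On $\{q_t>0\}$, put $D_t=R_t/q_t\in[1,T]$ and $X_t=q_tW(\theta_t-h,D_t)$. Put $X_t=0$ otherwise. Let $y=\theta_{t+1}-h$. The function $W(y,\cdot)$ is convex and vanishes at zero, and $q_{t+1}\le q_t$. So, on $\{q_t>0\}$,
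$$\begin{aligned}X_{t+1}&\ge q_tW(y,R_{t+1}/q_t)\\&\ge q_tW(y,D_t-1)+\lambda(y,D_t-1)\big(R_{t+1}-\mathbb E[R_{t+1}\mid\mathcal F_t]\big).\end{aligned}$$
The second line is the tangent inequality at $D_t-1$, combined with (2). Apply (5) and (8) to its first term. Apply Lemma 1 to its second term, which (a) permits. We obtain
$$\mathbb E X_{t+1}\ge\mathbb E X_t-\gamma^{-1}\,\mathbb E[q_tg(\theta_{t+1})]-4T^{-2}.$$

**Step 3: summation.** Since $X_T=0$ and $X_0=W(-h,N)$, we have $A\ge\gamma W(-h,N)-4/T$. By (4), $W(-h,N)\ge\omega(N)-hJ(N)$.

The average of $x$ over $(0,N)$ is $x(N)+1$. Jensen's inequality therefore gives $\omega(N)\ge2\pi\gamma N/(x(N)+1)$. Using $x(N)\ge3$ and $x(N)+1\le(x_0+1)T$, we find
$$(x(N)+1)\,\frac AN\ \ge\ 2\pi\gamma^2\Big(1-\frac{3h}{\sqrt N}\Big)-\frac{4(x_0+1)}N.$$
Choose $\gamma$ with $2\pi\gamma^2>2\pi-\varepsilon$. The right side then exceeds $2\pi-\varepsilon$ for all $N\ge N_0(\varepsilon)$.

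If $N<N_0$, then $A\ge\mathbb E\,g(\theta_1)=1/2$ gives $A/N\ge1/(2N_0)$. Taking $C=\max(x_0+1,4\pi N_0)$ covers both cases. ∎

### D Proof of Proposition 2

Fix $\kappa\in(0,1/2)$ and put
$$L=\ln\frac TN,\qquad M=\frac T{L^2},\qquad r=\ln T,\qquad \underline d=(\ln T)^5.$$
All limits are taken as $L\to\infty$, which forces $T\to\infty$. They are uniform over admissible $N$. For large $L$ we have $\underline d+1<N\le M\le T/4$.

**Step 1: the special function.** Let $a=2\pi/(1-\kappa)^4$ and $\beta=(1-\kappa)\sqrt{8/\pi}$. For $0<d\le2M$, redefine
$$x(d)=x_0+\ln\frac{2M}d,\quad v=\frac ax+\frac{(x_0+1)^2}{x^2},\quad \omega(d)=d\,v(d),\quad b(d)=\frac\beta4\sqrt d\,v(d).$$
Here $x_0\ge4$ is a large constant depending only on $\kappa$. Direct calculation shows that
$$0\le dv'\le\frac{v^2}a,\qquad dv'\le\frac{2v}{x_0},\qquad \frac12\le\frac{d\,b'}b\le1,\qquad v\ge1\text{ on }[M,2M]. \tag{9}$$
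Also $\omega'=v+dv'$ increases from $0$, so Fact 1 applies. Define
$$U(y,d)=\begin{cases}P^\omega(y,d),&y\le0,\\[2pt] d\,v(d)+\beta\sqrt d\,v(d)\,y-y^2,&y\ge0.\end{cases}$$
Then $U\ge0$ for $y\le b(d)$, and $U\ge d\,v(d)$ for $0\le y\le b(d)$.

On $y>0$ we have $\frac12U_{yy}-U_d\le-1$. By (4) and $\omega'\ge v$,
$$U_y(0-,d)\ge\sqrt{\frac{2d}\pi}\,v(d)\int_0^1\Big(\frac{x_0}{x_0-\ln(1-s)}\Big)^2\frac{ds}{\sqrt s}.$$
The integral tends to $2$ as $x_0\to\infty$. For large $x_0$ it follows that $U_y(0-,d)\ge\beta\sqrt d\,v(d)=U_y(0+,d)$. Hence $U$ satisfies the reverse of (5).

Now let $y=s\,b(d)$ with $|s-1|\le\kappa$. Differentiating at fixed $y$ and using (9),
$$\begin{aligned}d\,\frac{\partial}{\partial d}\frac{U(y,d)}d&=dv'\Big(1+\frac{s\beta^2v}4\Big)-\frac{\beta^2v^2}{16}(2s-s^2)\\&\le v^2\Big[\frac1a+\frac2{x_0}-\frac{(1-\kappa)^2(1-\kappa^2)}{2\pi}\Big]\le0,\end{aligned} \tag{10}$$
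again for large $x_0$. Here we used $s\beta^2/4\le1$.

**Step 2: the mechanism.** Start the counter at $D_0=N$. In period $t$, with $d=D_{t-1}-1$, set
$$d'=\lceil(1+\kappa/2)d\rceil\quad\text{if }\ \underline d\le d\le M,\quad t\le T/2,\quad \hat\theta_t+r+1>b(d).$$
Otherwise set $d'=d$. The counter never exceeds $2M\le T/2$ and is never raised after time $T/2$. This is therefore a countdown mechanism. By Lemma 2, it is DIC with mean exit time $N$.

**Step 3: a supermartingale.** Let $y_s=\theta_s+r+1$. Say that period $t$ *fails* if $\sup_{s\in[t-1,t]}|\theta_s-\theta_t|>r$. Let $\zeta\le\tau$ be the first $t\ge1$ at which period $t$ fails, or $D_t\le\underline d+1$, or $D_t>M$, or $t\ge T/2-1$.

We claim that $y_t\le b(D_t)$ for $t\le\zeta$, unless period $t$ fails or its lottery is lost. For $d\ge\underline d$, the value $b(d)$ is at least a constant times $(\ln T)^{3/2}$. Thus $r=o(b(d))$, and the claim holds at $t=0$.

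Suppose it holds at $t-1<\zeta$ and period $t$ does not fail. By (9), for large $L$,
$$y_t\le b(d+1)+r\le(1+\kappa/5)\,b(d).$$
If $y_t\le b(d)$, no lottery is held and the claim persists. Otherwise (9) gives
$$1+\kappa/5\le b(d')/b(d)\le1+\kappa.$$
So $y_t\le b(d')$, which proves the claim. Moreover, $y_t/b(k)\in[1-\kappa,1+\kappa]$ for all $k\in[d,d']$. By (10),
$$\frac d{d'}\,U(y_t,d')\le U(y_t,d). \tag{11}$$

Put $X_0=U(y_0,N)$. For $1\le t\le\zeta$, put $X_t=U(y_t,D_{t-1}-1)$ if period $t$ fails. If it does not fail, put $X_t=0$ when a lottery is lost and $X_t=U(y_t,D_t)$ otherwise. By the reverse of (5) and by (11), the process $X_t+\int_0^t\mathbf 1\{y_s>0\}\,ds$, stopped at $\zeta$, is a supermartingale.

**Step 4: the adverse time.** If period $t$ does not fail and $g(\theta_t)>0$, then $y_s>0$ throughout $[t-1,t]$. The expected duration after $\zeta$ is $D_\zeta$. Therefore
$$A\le U(r+1,N)+\mathbb E[D_\zeta-X_\zeta]+\Pr(\text{some period fails}).$$

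Some period fails with probability at most $2Te^{-r^2/2}$. The second moment of $D_\zeta-X_\zeta$ is bounded by a polynomial in $T$. By Cauchy–Schwarz, failures contribute $o(1)$.

Without a failure, $X_\zeta\ge0$ and there are three cases.

- If $D_\zeta>M$, a lottery has just been won. Then $0<y_\zeta\le b(D_\zeta)$, so $X_\zeta\ge D_\zeta v(D_\zeta)\ge D_\zeta$.
- If $D_\zeta\le\underline d+1$, then $D_\zeta-X_\zeta\le\underline d+1$.
- Otherwise $D_\zeta\le M$ and $\tau\ge T/2-1$. By Markov's inequality, this has probability at most $3N/T$.

Since $x(N)=L-2\ln L+O(1)$ and $N\ge(\ln T)^7$,
$$\frac AN\le v(N)\Big(1+\frac{\beta(r+1)}{\sqrt N}\Big)+\frac{\underline d+1+o(1)}N+\frac3{L^2}=\frac{a+o(1)}L.$$
Choose $\kappa$ with $a<2\pi+\varepsilon$. ∎

### E Proof of Proposition 3

Steps 1–4 use linear utility $u_t(\theta)=\theta$. Step 5 returns to Assumption 1.

**Step 1: contracts.** A *contract* is a finite tree whose root is in period $1$. At each node the agent observes his state and selects an option. An option carries a fixed payment and either stops or leads to a node in the next period. The agent chooses optimally. A contract is *regular* if, at every node, the best option is unique for almost every state.

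The value of a continuing option at state $\theta$ is a constant plus $\theta+\mathbb E V(\theta+z)$, where $V$ is the convex Lipschitz value function of the next node. It is therefore real analytic. In a regular contract, backward induction shows that its derivative, or *slope*, is the expected number of remaining periods. Stopping has slope zero.

For a regular contract $\mathcal C$ with mean duration $N_{\mathcal C}$, let
$$f(\mathcal C)=\frac1{N_{\mathcal C}}\,\mathbb E\int_0^\tau\mathbf 1\{\theta_s>0\}\,ds,\qquad f^*=\inf_{\mathcal C}f(\mathcal C).$$
We show that $f^*=0$.

The *dilation* $\mathcal C^n$ inserts $n-1$ periods of forced continuation before every node and multiplies payments by $n^{3/2}$. An agent at state $\theta$ in $\mathcal C^n$ chooses as he would at $\theta/\sqrt n$ in $\mathcal C$. By Brownian scaling, $\mathcal C^n$ has mean duration $nN_{\mathcal C}$, and $f(\mathcal C^n)=f(\mathcal C)$.

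**Step 2: trials.** Fix a regular $\mathcal C$, a weight $\ell\ge1$, and a large integer $k$. A *trial* lasts at most $k$ periods. In its $j$-th period the agent may stop or go on. Going on after the $k$-th period starts the *prize* $\mathcal C^n$.

Going on has slope at least $1$. We can therefore set the stopping payments backward so that he goes on in the $j$-th period exactly when his state exceeds $j$. Entering from state $\theta$, he reaches the prize with probability
$$p(\theta)=\Pr(\theta+B_j>j\text{ for } j=1,\dots,k).$$
Write $p=p(0)$, and choose $n=\lceil\ell/(pN_{\mathcal C})\rceil$. With $\Gamma(\theta)=e^{4(\theta^++1)}$,
$$\Phi(-1)^k\le p\le e^{-k/2},\qquad \Phi(\theta-1)\le p(\theta)/p\le\Gamma(\theta). \tag{12}$$
The lower bound on $p(\theta)/p$ follows by conditioning on the first step. For the upper bound with $\theta>0$, require the first $\lceil\theta\rceil$ increments of a walk from $0$ to exceed $2$. This gives $p\ge\Phi(-2)^{\lceil\theta\rceil}p(\theta)$, and $\Phi(-2)>e^{-4}$. For $\theta\le0$ we have $p(\theta)\le p$.

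For $j\ge2\theta^+$ we have $\Pr(\theta+B_j>j)\le e^{-j/8}$. The expected length of the trial, excluding the prize, is therefore at most $2\theta^++9$.

Let $Y(\theta)$ be the expected time spent in the prize, and let $Y^+(\theta)$ be the part spent at positive states. As $k\to\infty$, uniformly over $|\theta|\le k$,
$$Y(\theta)=(1+o(1))\,\ell\,p(\theta)/p,\qquad Y^+(\theta)=(f(\mathcal C)+o(1))\,Y(\theta). \tag{13}$$
To prove this, note that $\Pr(\theta+B_k>k^2)\le e^{-k(k-1)^2/2}$, while $p(\theta)\ge e^{-O(k^2)}$. Conditional on success, the prize thus starts from a state in $(k,k^2]$ with probability $1-o(1)$. By (12), $k^2/\sqrt n\to0$, so the rescaled starting state tends to zero.

The expected duration and positive time of $\mathcal C$ are bounded functions of its starting state. They are also continuous at $0$: the law of the path from time $1$ onward is continuous in total variation, and the expected positive time in $[0,1]$ is continuous. This proves (13).

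For all $\theta$ we also have $Y(\theta)=O(\Gamma(\theta))$, with a constant independent of $k$. Entries from $|\theta|>k$ therefore contribute $o(1)$ to every Gaussian expectation below. By (12) and (13), for large $k$ and $|\theta|\le k$,
$$\tfrac12\ell\,\Phi(\theta-1)\ \le\ \text{slope of entering the trial}\ \le\ 3\ell\,\Gamma(\theta). \tag{14}$$

**Step 3: a new contract.** Fix $m\ge2$ and let $Q=\max_{1\le j\le m}|\theta_j|$. Choose $K$ such that $\Pr(Q>K)\le1/m$ and $\mathbb E[Q\mathbf 1\{Q>K\}]\le1/2$.

The new contract has a main branch that ends in period $m$. In each period $s<m$, the agent may stay on this branch or enter a trial of weight $\ell_s$. Choose $\ell_{m-1},\dots,\ell_1\ge1$ in that order so that
$$\tfrac12\ell_s\Phi(-K-1)>m+1+3\sum_{s<i<m}\ell_i\,\mathbb E\,\Gamma(K+B_{i-s}).$$
These weights depend only on $m$ and $K$, and not on $\mathcal C$.

By (14), for large $k$ the right side bounds the slope of staying on $[-K,K]$. Entering therefore has the strictly larger slope there. Set the entry payments backward so that the agent is indifferent at state $0$. On $[-K,K]$ he then stays at negative states and enters at positive ones. The difference of the two values is analytic and not identically zero, so the new contract is regular.

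**Step 4: its share.** Let $\sigma\le m$ be the period in which he leaves the main branch. Let $\sigma^*$ be the first $s$ with $\theta_s>0$, capped at $m$. The two agree almost surely on $\{Q\le K\}$. By (3), $\mathbb E\sigma^*\ge\sqrt m$, so $\mathbb E\sigma\ge\sqrt m-1$.

From a state $\theta_j\le0$, the expected positive time in the next unit interval is at most $\Pr(\theta_{j+1}>0\mid\theta_j)$. Summing over $j<\sigma^*$ gives at most $1$. The expected positive time on the main branch is thus at most $1+m\Pr(Q>K)\le2$.

The mean excess of a standard normal over a non-negative level is less than $1$, so $\mathbb E\,\theta_{\sigma^*}^+\le1$. The expected time in trials is therefore at most $9+2\,\mathbb E\,\theta_\sigma^+\le12$.

Let $\bar Y$ be the total expected time in prizes. For large $k$,
$$\bar Y\le G_m\equiv1+3\sum_{s<m}\ell_s\,\mathbb E\,\Gamma(\theta_s),$$
and $G_m$ does not depend on $\mathcal C$. The new contract has share at least $f^*$. Hence (13) gives
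$$f^*(\sqrt m-1+\bar Y)\le14+f(\mathcal C)\bar Y+o(1).$$
Letting $k\to\infty$ yields
$$f^*(\sqrt m-1)\le14+(f(\mathcal C)-f^*)\,G_m.$$
Now let $f(\mathcal C)\downarrow f^*$, and then let $m\to\infty$. We conclude that $f^*=0$.

**Step 5: the direct mechanism.** Take a regular $\mathcal C$ with $f(\mathcal C)<\varepsilon/2$. By Brownian scaling and bounded convergence of Riemann sums, the ratio $\mathbb E\sum_{t\le\tau}\mathbf 1\{\theta_t>-1\}/\mathbb E\tau$ for $\mathcal C^n$ tends to $f(\mathcal C)$. Fix $n$ for which it is below $\varepsilon/2$. This ratio bounds $A/N$.

Offer this fixed finite tree to an agent satisfying Assumption 1, with $T$ large. Conditional expectation contracts $L^1$ distance, and a finite maximum is Lipschitz. By backward induction, each option value therefore converges to its value under linear utility, in $L^1$ under the law of that period's state. The convergence is uniform over admissible utilities because $\Delta\le T^{-5}$. By regularity, the exit times under the two utilities agree with probability tending to one. Thus $A/N\le\varepsilon$ for large $T$.

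Finally, let the direct mechanism select at each node an option that is optimal for the reported state. It charges a fee for disobedience that exceeds every payoff difference, and it recommends stopping after any disobedient continuation. Every obedient reporting strategy is a strategy in the tree, so truthful reporting is optimal at every history. The mechanism is deterministic and DIC. ∎
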